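# Support Vector Rules Attain the Best Polynomial-Time Utility Exponent under Correct Decision Specification with a Margin, Assuming LWE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision-maker chooses among finitely many actions, with payoffs that may depend on an unknown outcome and on observed covariates. We assume that a linear index model in bounded attributes selects an optimal action with margin $\gamma$. We ask what share of the oracle's gain over random choice can be guaranteed in polynomial time, up to a small additive error. The answer is governed by one exponent $\sigma^*$, defined by a polynomial approximation problem. A convex support vector rule guarantees the share $\gamma^\sigma$ for every $\sigma>\sigma^*$. If Learning with Errors (LWE) is hard and outcomes can move payoffs in every direction, no polynomial-time procedure guarantees it for any $\sigma<\sigma^*$. For two actions, $\sigma^*=1$, which the maximum utility SVM of Sun (2024) attains when its margin parameter is randomized. For $K$ ordered actions with non-crossing thresholds, $\sigma^*=2K-3$. For a bundle of distinct yes/no decisions, $\sigma^*=1$ if every combination is feasible, and $\sigma^*=\infty$ otherwise.

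Keywords: Computational complexity, Maximum utility estimation, Multi-class decisions, Support vector machine.

JEL Classification: C14, C25, C44, C45

## 1 Introduction

This paper asks how much expected utility a decision-maker can secure with a feasible amount of computation. She has a sample $\{(X_i,Y_i)\}_{i=1}^n$ and faces a new case with covariate $X$. She must choose an action $a$ before seeing the outcome $Y$, and she then receives $U(a,Y,X)$. Four examples indicate the range of problems we cover.

**Loan Approval:** A bank accepts or rejects an application.

**Credit Limits:** The bank places the applicant in one of $K$ ordered credit tiers.

**Hiring with a Quota:** A firm makes a yes/no decision on each of several candidates but cannot hire all of them.

**Assignment:** A manager matches $N$ workers to $N$ tasks.

Elliott and Lieli (2013) show that, in the first example, a model need not get the outcome probabilities right. It only needs to recommend the right action. We call this *correct decision specification*. Their maximum utility (MU) estimator is consistent under this condition, but it solves an NP-hard problem.

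Sun (2024) replaces the MU criterion by a convex one, obtaining the maximum utility support vector machine (MU-SVM). He compares methods by the *utility ratio*, the gain over random choice divided by the corresponding gain of an oracle. Among the problems he leaves open are the choice of the class-specific margin parameter $\rho$ and the extension to more than two actions.

Behind these problems lies a more basic one. Could some other tractable procedure, convex or not, guarantee much more utility than a support vector rule? We show that the answer is no, at the level of exponents, for every finite decision problem and every index model in the framework of Section 2. The result assumes correct decision specification with margin $\gamma$, and it has three parts.

First, we give a convex support vector rule for any finite action set. Up to an additive error of order $n^{-1/2}$, it guarantees the utility ratio $\gamma^\sigma$ for small $\gamma$, whenever $\sigma$ exceeds an exponent $\sigma^*$ determined by the problem.

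Second, no polynomial-time procedure guarantees $\gamma^\sigma$ for any $\sigma<\sigma^*$. This part assumes that LWE, a standard cryptographic problem, is hard, and that outcomes can move payoffs in every direction. The procedure may output a rule of any form.

Third, we compute the exponent in the leading cases:

| Decision problem and what the model gets right | $\sigma^*$ |
|---|---|
| Two actions; the best action | $1$ |
| $K$ actions; the entire ranking | $1$ |
| $K$ ordered actions with non-crossing thresholds; the best action | $2K-3$ |
| $K\ge3$ unordered actions; the best action | $\infty$ |
| Distinct yes/no decisions, every combination feasible; the best bundle | $1$ |
| Distinct yes/no decisions, some combination infeasible; the best bundle | $\infty$ |

An infinite exponent means that no fixed power of the margin can be guaranteed. The binary guarantee therefore has no polynomial counterpart for general multi-class choice, hiring with a quota, or assignment with $N\geq3$. The obstacle is computational: with $d$ attributes, standard VC bounds give the MU estimator regret $O(\sqrt{d\log n/n})$ in all these problems.

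Earlier optimality results for SVMs compare them with restricted competitors. Ben-David et al. (2012) consider convex losses, and Daniely et al. (2014) consider generalized linear and kernel methods. Chang et al. (2026) and Liu et al. (2026) give distributional conditions under which convex surrogates recover the coefficients of a binary choice model, up to scale.

In learning theory, our binary model is a halfspace with Massart noise whose rate may approach one half. Diakonikolas et al. (2019) give an efficient algorithm whose guarantee depends on the largest noise rate. Diakonikolas and Kane (2022) and Diakonikolas et al. (2022) show that optimal error is hard to attain, for statistical query algorithms and under subexponential hardness of LWE, respectively. Diakonikolas et al. (2025) prove statistical query lower bounds for noisy multi-class problems. Recent algorithms for several boundaries use Gaussian covariates (Diakonikolas et al., 2026), or noiseless labels and superpolynomial time (Alman et al., 2026; Patel and Vempala, 2026). To our knowledge, the attainable utility ratio has not been identified before, even for two actions.

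Our proofs build on several known ideas. Duality between polynomial approximation and moment matching underlies the statistical query bounds of Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). Diakonikolas and Kane (2022) turn a polynomial index into a linear one by expanding the attributes. Periodic patterns in a hidden direction are derived from lattice problems by Bruna et al. (2021), Gupte et al. (2022), and Tiegel (2023). Our argument for infinite exponents extends that of Minsky and Papert (1969) for intersections of halfspaces. The form of the result, in which one algorithm is optimal for a whole family of problems, follows Raghavendra (2008).

The new step is an embedding. It turns any configuration that defeats low-degree polynomials into a correctly specified distribution that defeats all efficient procedures, with an arbitrarily small loss in the exponent.

The scope of the results is limited in three ways. They are worst-case statements over covariate distributions, with the decision problem held fixed as $\gamma\to0$. The oracle's gain in our hard distributions is itself polynomially small in $\gamma$, so better ratios may be possible when that gain is bounded away from zero. Finally, we do not treat models that recommend suboptimal actions.

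Section 2 gives the setting, and Section 3 introduces the rule. Section 4 states the general results. Section 5 computes the exponents, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Basic Setting

### 2.1 The framework

Let $\mathcal A$ be a finite set of at least two actions, and let $\mathbb V$ be a Euclidean space.

**Assumption 1** *The utility function is $U(a,y,x)=\langle u_a,G(y,x)\rangle+U_0(y,x)$, where (i) the vectors $u_a$ are distinct, span $\mathbb V$, and sum to zero; (ii) $G$ is known and measurable, with $\|G\|\le1$.*

After rescaling, every bounded measurable utility function on $K$ actions has this form. Take $\mathbb V=\{v\in\mathbb R^K:\sum_a v_a=0\}$, let $u_a$ be the centered $a$th unit vector, and let $G$ be the centered vector of payoffs. We call this the *simplex representation*.

The binary problem of Sun (2024) has $u_a=a\in\{-1,1\}$ and $G=y\psi(y,x)/2$, where $\psi$ is the loss from a wrong action.

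Define
$$
\mathcal U=\operatorname{conv}\{u_a\},\qquad H(v)=\max_a\langle u_a,v\rangle,\qquad N_a=\{v:\langle u_a,v\rangle=H(v)\}.
$$
The cone $N_a$ contains the payoff vectors for which $a$ is optimal. The origin is interior to $\mathcal U$, so $\mathcal U$ lies between two centered balls of radii $0<r_0\le r_1$. Hence $r_0\|v\|\le H(v)\le r_1\|v\|$.

Let $g(X)=E[G(Y,X)\mid X]$. For a possibly randomized rule $\hat a$, put
$$
\mathbb U(\hat a)=E\langle u_{\hat a(X)},g(X)\rangle,\qquad \mathbb U^*=E\,H(g(X)).
$$
These are the gains of the rule and of the oracle over a uniformly random action. For two actions, this is the normalization in Section 6.1 of Sun (2024).

### 2.2 Correct decision specification

An *index model* consists of $L\ge2$ disjoint, nonempty, open, convex polyhedral cones $R_1,\dots,R_L\subset\mathbb R^r$, called cells. Cell $\ell$ comes with a recommended action $a(\ell)$ and a closed convex cone $\mathcal C_\ell\subseteq N_{a(\ell)}$ with nonempty interior.

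The cone $\mathcal C_\ell$ records what the model asserts about payoffs. If $\mathcal C_\ell=N_{a(\ell)}$, it asserts only that the recommendation is optimal. Write
$$
R_\ell^\gamma=\{t:\operatorname{dist}(t,\mathbb R^r\setminus R_\ell)\ge\gamma\}.
$$

**Assumption 2** *(i) The observations are i.i.d., and $W=W(X)\in\mathbb R^d$ is a known vector of attributes with $\|W\|\le1$. (ii) There is an $r\times d$ matrix $\Theta$ of operator norm at most one such that, almost surely, $\Theta W\in R_\ell^\gamma$ and $g(X)\in\mathcal C_\ell$ for some $\ell$.*

The attributes may include a constant and, as Sun (2024) proposes, cutoffs derived from the utility function. The margin separates the optimal actions. Realized outcomes can be arbitrarily noisy.

### 2.3 Polynomial-time procedures

A procedure receives two numbers $\gamma,\varepsilon$ whose reciprocals are integers, a sample, and a new covariate. It returns an action and may randomize. It is *polynomial-time* if its sample size is bounded by a polynomial in $(d,1/\gamma,1/\varepsilon)$, and its running time is polynomial in these quantities and the length of its input.

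**Definition 1** *A procedure attains the exponent $\sigma>0$ if, for all sufficiently small $\gamma$, all $\varepsilon$ and $d$, and all distributions satisfying Assumption 2,*
$$
E\,\mathbb U(\hat a)\ge\gamma^\sigma\,\mathbb U^*-\varepsilon .
$$

## 3 Support Vector Decisions with Many Actions

Every point of $\mathcal U$ is the mean of $u_a$ under some lottery over actions. Let $\Pi$ be the Euclidean projection onto $\mathcal U$. Given a score $f(X)\in\mathbb V$, let $a_f$ draw an action from a lottery with mean $\Pi f(X)$. We use the loss
$$
\mathcal L(f,G)=\|G\|\,\|f-\Pi f\|-\langle G,f\rangle .
$$
It is convex and 2-Lipschitz in $f$. Like the hinge loss, it is linear between the scores that represent pure actions. Blondel (2019) uses projections onto such polytopes to construct smooth losses.

**Proposition 2** *Let Assumption 1 hold. For every integrable score $f$,*
$$
\mathbb U(a_f)\ge-E\,\mathcal L(f,G),\qquad\text{and}\qquad \inf_f E\,\mathcal L(f,G)=-\mathbb U^*.
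$$
*Hence the regret $\mathbb U^*-\mathbb U(a_f)$ is at most the excess surrogate risk of $f$.*

This is the multi-action counterpart of Proposition 2 in Sun (2024).

Let $\mathcal F$ be the Hilbert space of $\mathbb V$-valued functions whose coordinates lie in the reproducing kernel Hilbert space of $\mathcal K(w,w')=\exp(\langle w,w'\rangle-1)$. As in Shalev-Shwartz et al. (2011), the kernel is chosen so that polynomials of linear indices have controlled norms. Our rule is $a_{\hat f}$, where
$$
\hat f=\arg\min_{f\in\mathcal F}\ \frac1n\sum_{i=1}^n\mathcal L\big(f(W_i),G(Y_i,X_i)\big)+\frac{\|f\|_{\mathcal F}^2}{\sqrt n}. \tag{1}
$$

The solution has the form $\hat f(w)=\sum_i\lambda_i\mathcal K(W_i,w)$ with $\lambda_i\in\mathbb V$. It is a voting rule in which past cases cast vector-valued votes. The criterion is strongly convex, so the subgradient method comes within distance $1/n$ of $\hat f$ in polynomial time. Such an approximation changes the utility by at most $1/n$.

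## 4 Theoretical Results

### 4.1 The attainable exponent

Let $\mathcal P_k$ be the set of polynomial maps $p:\mathbb R^r\to\mathbb V$ of degree at most $k$ that send the unit ball into $\mathcal U$. Define
$$
V_k(\gamma)=\max_{p\in\mathcal P_k}\ \min_{\ell}\ \min\big\{\langle p(t),v\rangle:\ \|t\|\le1,\ t\in R_\ell^\gamma,\ v\in\mathcal C_\ell,\ H(v)=1\big\}.
$$
This is the utility ratio guaranteed to someone who knows the index but must use a polynomial lottery. It does not involve $d$ or the data.

**Definition 3** *The critical exponent is*
$$
\sigma^*=\inf\{\sigma>0:\ \text{for some }k,\ V_k(\gamma)\ge\gamma^\sigma\text{ for all small }\gamma\},
$$
*where $\inf\varnothing=\infty$.*

**Theorem 4** *Let Assumptions 1 and 2 hold. For every $k$, the rule (1) satisfies*
$$
E\,\mathbb U(a_{\hat f})\ge V_k(\gamma)\,\mathbb U^*-C_k/\sqrt n,
$$
*where $C_k$ depends only on $k$, $r$, and $\mathcal U$. The rule therefore attains every exponent $\sigma>\sigma^*$ in polynomial time.*

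The rule does not need to know $k$, $\gamma$, or the index model.

### 4.2 Optimality among all polynomial-time procedures

The converse uses the following form of the LWE assumption.

**Assumption 3** *Fix any integer $c\ge2$, and let $Q$ be the smallest prime above $m^c$. Let the entries of $s\in\mathbb Z^m$ and the errors $e_i$ be independent $N(0,m)$ variables rounded to integers, and let the $\alpha_i$ be independent and uniform on $\mathbb Z_Q^m$. Every family of polynomial-size circuits has advantage $m^{-\omega(1)}$ in distinguishing polynomially many pairs $(\alpha_i,\langle\alpha_i,s\rangle+e_i \bmod Q)$ from independent uniform pairs.*

Regev (2009) bases LWE on worst-case lattice problems, and Applebaum et al. (2009) show that the secret may be drawn from the error distribution. We need no subexponential or exponential hardness.

**Theorem 5** *Let Assumptions 1 and 3 hold, and fix any index model. Suppose that there are finitely many outcomes, that $G(y,x)=G(y)$, and that the origin is interior to $\operatorname{conv}\{G(y)\}$. Then no polynomial-time procedure attains an exponent $\sigma<\sigma^*$. This remains true if the guarantee is required only for distributions under which the optimal action is almost surely unique.*

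The condition on $G$ says that outcomes can move expected payoffs in every direction. It holds for a binary problem with any positive constant losses, and for $K$-class prediction with zero-one loss. A procedure designed for general covariate-dependent utilities must handle such payoff tables, so the bound applies to it as well.

The proof starts from a finite set of indices and payoffs on which all low-degree polynomials earn little. We shrink this configuration and hide it along secret directions. LWE data reveal the hidden position only modulo a lattice, so a simulator creates unwanted periodic copies of the configuration. These copies would violate correct specification.

We therefore randomize the lattice. This smooths the copies, and their small moments make them nearly cancel. A weak background payoff absorbs what remains. That background is essentially all that an efficient procedure can collect.

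## 5 The Exponent in Specific Problems

### 5.1 Bundles of yes/no decisions

Let $\mathcal A\subseteq\{0,1\}^N$ be the set of feasible bundles, with payoffs additive across the $N$ decisions. Take $u_a=a-\bar a$, where $\bar a$ is the average feasible bundle, and let $\mathbb V$ be the span of these vectors. The model chooses the bundle with the highest total score. Thus the index space is $\mathbb V$, with $R_a=\operatorname{int}N_a$ and $\mathcal C_a=N_a$.

Call the decisions *distinct* if no coordinate is constant on $\mathcal A$, and no two coordinates are always equal or always opposite. Any problem can be put in this form by deleting redundant coordinates.

**Theorem 6** *For distinct decisions, $\sigma^*=1$ if $\mathcal A=\{0,1\}^N$, and $\sigma^*=\infty$ otherwise.*

Two loans that can be approved independently therefore have exponent one. If at most one can be approved, the exponent is infinite. It is also infinite for choosing one of $K\ge3$ alternatives, choosing $j$ of $N\geq3$ candidates with $1\le j<N$, and assigning $N\ge3$ workers to $N$ tasks.

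### 5.2 Ranked and ordered actions

Additional structure can restore a finite exponent. We use the simplex representation with $K\ge2$ actions and consider two models.

The *rank-order model* imposes the condition of Manski (1975) on expected payoffs. It has one cell $\{t\in\mathbb V:t_{\pi(1)}>\dots>t_{\pi(K)}\}$ for each permutation $\pi$. The corresponding payoff cone is the closure of that cell.

The *ordered model* has $K-1$ non-crossing linear thresholds. Its cells and payoff cones are
$$
R_a=\{t\in\mathbb R^{K-1}:t_1>\dots>t_{a-1}>0>t_a>\dots>t_{K-1}\},\qquad \mathcal C_a=N_a .
$$
It makes no assertion about the ranking of suboptimal actions.

**Theorem 7** *(i) In the rank-order model, $\sigma^*=1$. (ii) In the ordered model, $\sigma^*=2K-3$.*

### 5.3 Two actions and the margin parameter

For two actions, the original linear MU-SVM suffices. It fits $f=\kappa_0+W'\kappa_w$ by minimizing
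$$
\frac1n\sum_{i=1}^n\psi_i\,[q_i-Y_if(W_i)]_++\frac{\mu\bar\psi}{2}\|\kappa_w\|^2, \tag{2}
$$
subject to a nonnegative coefficient on the negated cutoff. Here $\psi_i=\psi(Y_i,X_i)$, and $\bar\psi$ is their mean. The margin $q_i$ equals $q^+=(1-\rho)/\min(\rho,1-\rho)$ if $Y_i=1$, and $q^-=\rho/\min(\rho,1-\rho)$ otherwise.

**Proposition 8** *Suppose the sample is i.i.d., $0<\psi\le1$, and $\|W\|\le1$. Suppose some feasible $f_0$ with $|\kappa_0|+\|\kappa_w\|\le1$ satisfies $|f_0|\ge\gamma$ and $gf_0\ge0$ almost surely. Draw $\rho$ uniformly from $(0,1)$ and set $\mu=2\min(\rho,1-\rho)\,n^{-1/3}$. Then (2) has a solution $\hat f_\rho$, obtained by an affine transformation of any solution for $\rho=1/2$, such that*
$$
E\,\mathbb U(\operatorname{sign}\hat f_\rho)\ge\gamma\,\mathbb U^*-Cn^{-1/3}
$$
*for a universal constant $C$.*

By Theorem 5 and Theorem 6 with $N=1$, under Assumption 3 no polynomial-time procedure can replace $\gamma$ by $\gamma^\sigma$ with $\sigma<1$. Adding an intercept rescales the margin only by a constant, which does not affect this comparison.

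## 6 Conclusion

Under correct decision specification with a margin, a polynomial approximation problem determines the exponent of the utility ratio that a support vector rule can guarantee. If LWE is hard and outcomes move payoffs in every direction, no efficient procedure has a better exponent. Binary decisions, rank-ordered choices, and ordered choices have finite exponents. General multi-class choices and constrained bundles do not, so polynomial guarantees for them require further assumptions.

Two questions remain open. One is the best ratio when the oracle's gain is bounded away from zero. The other is a geometric description of all models with a finite exponent, which Theorem 6 provides only for bundles of yes/no decisions.

## 7 Appendix of Proofs

**Proof of Proposition 2.** By the Cauchy–Schwarz inequality, $\mathcal L(f,G)\ge-\langle G,\Pi f\rangle$, with equality if $f\in\mathcal U$. Taking expectations gives $E\mathcal L(f,G)\ge-\mathbb U(a_f)\ge-\mathbb U^*$. Both inequalities are equalities when $f(X)=u_{a^*(X)}$ for an optimal action $a^*(X)$. ■

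**Proof of Theorem 4.** We use Corollary 13.8 of Shalev-Shwartz and Ben-David (2014), whose proof applies in any Hilbert space. For a convex loss with Lipschitz constant $L_0$ and penalty $\mu\|f\|^2$, it bounds the expected risk of the regularized minimizer by
$$
\operatorname{risk}(f)+\mu\|f\|^2+2L_0^2/(\mu n)\qquad\text{for every }f.
$$
Here $L_0=2$, since $\mathcal K(w,w)\le1$.

Let $p$ attain $V_k(\gamma)$, and put $f(w)=p(\Theta w)$. Since $f(W)\in\mathcal U$, Assumption 2 gives
$$
-E\mathcal L(f,G)=E\langle p(\Theta W),g\rangle\ge V_k(\gamma)\,\mathbb U^*.
$$
The coefficients of maps in $\mathcal P_k$ are uniformly bounded. A product of $j$ linear forms of norm at most one has kernel norm at most $\sqrt{e\,j!}$. Hence $\|f\|_{\mathcal F}$ is bounded by a constant depending only on $k$, $r$, and $\mathcal U$. The cited bound and Proposition 2 give the result. ■

**Proof of Theorem 5.** Suppose that a polynomial-time procedure attains $\sigma<\sigma^*$. We construct circuits that violate Assumption 3, in six steps.

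*Step I: Choose parameters and a configuration that defeats polynomials.* Fix $\sigma'\in(\sigma,\sigma^*)$, set
$$
\eta=\frac{\sigma'-\sigma}{11\sigma+2r+1},
$$
and fix an integer $k\ge\sigma'/\eta$. By Definition 3, there are arbitrarily small $\gamma$ with $V_k(\gamma)<\lambda:=\gamma^{\sigma'}$. For such a $\gamma$, put
$$
m=\lceil\gamma^{-\eta}\rceil,\qquad \tau=1/m .
$$
Then $\tau^{2k+2}\le\lambda$ and $\gamma\ge m^{-1/\eta}$. Below, $c$ and $C$ denote positive constants independent of $\gamma$, and $\gamma$ is sufficiently small.

The set $\mathcal P_k$ is compact and convex. So is the convex hull of the functionals $p\mapsto\langle p(t),v\rangle$ that define $V_k(\gamma)$. The minimax theorem therefore gives finitely many pairs $(t_j,v_j)$ with $\|t_j\|\le1$, $t_j\in R_{\ell_j}^\gamma$, $v_j\in\mathcal C_{\ell_j}$, and $\sum_jH(v_j)=1$, such that
$$
\max_{p\in\mathcal P_k}\sum_j\langle p(t_j),v_j\rangle<\lambda .
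$$
The inequality is strict, so we may move each $v_j$ into the interior of its cone.

Now take $p=r_0Pv$, where $v$ is a unit vector and $P$ is a scalar polynomial bounded by one on the unit ball. After rescaling the $v_j$, we obtain
$$
\sum_j\|v_j\|=1,\qquad \Big\|\sum_jP(t_j)v_j\Big\|\le C\lambda\max_{\|t\|\le1}|P(t)|\quad\text{whenever }\deg P\le k. \tag{3}
$$

*Step II: Fold the index space.* Choose a basis $b_1,\dots,b_r$ of $\mathbb R^r$ inside $R_1$, and define
$$
T(\xi)=\sum_{i=1}^r(\xi_i^2-\tau^2)\,b_i,\qquad \xi\in\mathbb R^r .
$$
Because $R_1$ is an open convex cone, $\sum_i\xi_i^2b_i\in R_1^{c\|\xi\|^2}$. Let $\mathcal N$ be the centered ball of radius $C_0\tau$. For a sufficiently large constant $C_0\ge3\sqrt r$,
$$
T(\xi)\in R_1^{\tau^2}\qquad\text{for }\xi\notin\mathcal N . \tag{4}
$$

Write $t_j=\sum_it_{ji}b_i$. Fix $c_1>0$, depending only on the basis, such that $c_1|t_{ji}|\le1/2$. At each of the $2^r$ points
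$$
x_{j,\pm}=\big(\pm\tau\sqrt{1+c_1t_{ji}}\big)_{i\le r},
$$
the map $T$ equals $c_1\tau^2t_j$.

Let $\mathcal B_j$ be the union of the balls of radius $h=c_2\tau\gamma$ around these points. For a small constant $c_2$, the $2^r$ balls are disjoint and lie in $\mathcal N$. The map $T$ is $C\tau$-Lipschitz on $\mathcal N$, so we may also arrange that
$$
T(\xi)\in R_{\ell_j}^{c_1\tau^2\gamma/2}\qquad\text{for }\xi\in\mathcal B_j. \tag{5}
$$

*Step III: Define the distributions.* Fix a unit vector $v_*\in\operatorname{int}\mathcal C_1$. Put $\delta=C_1h^r\lambda$, with the constant $C_1\ge1$ chosen in Step IV. By the condition on $G$, there is $c_0>0$ such that every $c_0v$ with $\|v\|\le1$ is the mean of $G(Y)$ under some distribution of $Y$.

Let $Q$ be a modulus from Assumption 3, whose polynomial degree will be taken sufficiently large. Draw the following independently:

- Vectors $z_1,\dots,z_m$ from $N(0,mI_r)$.
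- An index $J$ with $\Pr(J=j)=\|v_j\|$.
- A matrix $B=I_r+M$. The density of $M$ is infinitely differentiable, depends only on the Frobenius norm, and vanishes when that norm exceeds $1/4$.

Given a further point $x\in\mathbb R^r$, we form an observation as follows. Call $z$ *bounded* if all its entries have absolute value at most $m$. Call the draw *regular* if $z$ is bounded and $x\notin\mathcal N\setminus\mathcal B_J$. Set
$$
v=\begin{cases}v_J/\|v_J\|&\text{if the draw is regular and }x\in\mathcal B_J,\\ \delta v_*&\text{otherwise,}\end{cases}
$$
and draw $Y$ so that $G(Y)$ has conditional mean $c_0v$.

Let $\check z$ be $z$ rounded toward zero to multiples of $1/Q$. The covariate is
$$
X=W=\begin{cases}m^{-4}\big(0,\,1,\,(\check z_{pi}\check z_{p'i})_{i\le r;\ p,p'\le m}\big)&\text{if the draw is regular,}\\ (1,0,\dots,0)&\text{otherwise.}\end{cases}
$$
It has dimension $d=rm^2+2$ and norm at most one.

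Write $\{y\}$ for the representative of $y$ modulo $\mathbb Z^r$ in $[-\tfrac12,\tfrac12)^r$. We use two choices of $x$:

- For a nonzero $s\in\mathbb Z^m$ with entries bounded by $m$, let $\xi=\sum_ps_pz_p$ and $x=B\{B^{-1}\xi\}$. Call the resulting distribution $\mathbb P_s$.
- Let $x=B\zeta$, with $\zeta$ independent and uniform on $[-\tfrac12,\tfrac12)^r$. Call the resulting distribution $\mathbb P_0$.

*Step IV: Show that $\mathbb P_s$ is correctly specified.* Define
$$
F=\sum_jv_j1_{\mathcal B_j}-\delta v_*1_{\mathcal N}.
$$
For bounded $z$, we have $E[v\,1\{\text{regular}\}\mid z]=\delta v_*+E[F(x)\mid z]$. The set $B[-\tfrac12,\tfrac12)^r$ contains the open centered ball of radius $3/8$, and hence contains $\mathcal N$. Under $\mathbb P_s$, it follows that
$$
F(x)=\sum_{\nu\in\mathbb Z^r}F(\xi-B\nu).
$$

Let $\varrho$ be the density of the first column of $M$. It is smooth and is supported in the ball of radius $1/4$. By rotational invariance, the densities of the vectors $B\nu$ with $\nu\ne0$ sum to
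$$
\Lambda(y)=\sum_{\nu\ne0}\|\nu\|^{-r}\varrho\Big(\frac{y-\nu}{\|\nu\|}\Big).
$$
Only terms with $\tfrac45\|y\|\le\|\nu\|\le\tfrac43\|y\|$ contribute, and there are $O(\|y\|^r)$ of them. Thus $\Lambda$ vanishes for $\|y\|<3/4$, and $\Lambda$ and each of its derivatives are bounded. For bounded $z$ we conclude that
$$
E[v\,1\{\text{regular}\}\mid z]=\Gamma(\xi):=\delta v_*+F(\xi)+(F*\Lambda)(\xi). \tag{6}
$$

We next bound the convolution. Expand $\Lambda(y-x_{j,\pm})$ around $y$ to order $2k+1$, and sum over the $2^r$ sign choices. Only monomials that are even in every coordinate survive. Each squared coordinate of $x_{j,\pm}$ is affine in $t_j$. Therefore
$$
\sum_\pm\Lambda(y-x_{j,\pm})=P_y(t_j)+O(\tau^{2k+2}),
$$
uniformly in $y$ and $j$, where $P_y$ has degree at most $k$ and is bounded by $C$ on the unit ball.

Multiply by $v_j$, sum over $j$, and apply (3). Integrating over $y$ in the ball of radius $h$ around $\xi$, and adding the contribution of $\delta v_*1_{\mathcal N}$, gives
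$$
\sup_\xi\|(F*\Lambda)(\xi)\|\le Ch^r\lambda+C\delta\tau^r=\delta\,(C/C_1+C\tau^r).
$$
The constant $C$ here does not depend on $C_1$. Choose $C_1$ so large that, for small $\gamma$, this implies $\Gamma(\xi)\in\operatorname{int}\mathcal C_1$ for every $\xi\notin\mathcal N$.

For $\xi\in\mathcal N$, we have $x=\xi$ and $\Gamma(\xi)=\sum_jv_j1_{\mathcal B_j}(\xi)$. A regular draw then requires $\xi\in\mathcal B_j$ for some $j$. By (5), all such $j$ have the same cell. Together with (4), this shows that on every regular draw, for some $\ell$,
$$
T(\xi)\in R_\ell^{c\tau^2\gamma}\quad\text{and}\quad\Gamma(\xi)\in\operatorname{int}\mathcal C_\ell. \tag{7}
$$

Let $\check\xi=\sum_ps_p\check z_p$. Since $\check\xi_i^2=\sum_{p,p'}s_ps_{p'}\check z_{pi}\check z_{p'i}$, there is a matrix $\Theta$ with $\Theta W=m^{-8}T(\check\xi)$ on regular draws. Take its first column to be a fixed point of $R_1$ with norm $1/2$. The remaining columns form a matrix of norm at most $Cm^{-4}\|s\|^2\le C/m$, so $\|\Theta\|\le1$.

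For bounded $z$, we have $\|T(\check\xi)-T(\xi)\|\le Cm^5/Q$. If the degree of $Q$ is large enough, rounding preserves the cell in (7) and half of its margin. Thus $\Theta W$ always has margin at least
$$
\gamma'=1/\lceil m^{11}/\gamma\rceil .
$$

For a regular value $w$, equation (6) expresses $E[G\,1\{W=w\}]$ as an integral of $c_0\Gamma(\xi)$ against a positive measure. All these vectors lie in the interior of the payoff cone attached to the cell of $\Theta w$. For the remaining value of $W$, we have $g=c_0\delta v_*$. Hence $\mathbb P_s$ satisfies Assumption 2 with margin $\gamma'$, and its optimal action is unique.

*Step V: Compare utilities.* Under $\mathbb P_s$, the vector $\xi$ is $N(0,m\|s\|^2I_r)$, with $m\le m\|s\|^2\le m^4$. Its density is at least $cm^{-2r}$ on $\mathcal N$. The probability that $z$ is not bounded is exponentially small in $m$. Since $H$ is linear on each $\mathcal C_\ell$,
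$$
\mathbb U^*\ge c_0\sum_jH(v_j)\Pr(\xi\in\mathcal B_j,\ z\text{ bounded})\ge c\,h^rm^{-2r}.
$$

Run the procedure with margin $\gamma'$ and $\varepsilon=1/\lceil1/\delta\rceil$. Its sample size $n$ is bounded by a polynomial in $m$ that does not depend on $Q$. By the choice of $\eta$, under $\mathbb P_s$ it achieves
$$
E\,\mathbb U(\hat a)\ge c\,\gamma^\sigma m^{-11\sigma-2r}h^r-\delta\ge(cm-1)\delta. \tag{8}
$$

Under $\mathbb P_0$, for bounded $z$,
$$
E[v\,1\{\text{regular}\}\mid z]=\delta v_*+E\big[|\det B|^{-1}\big]\int F .
$$
By (3) with $P=1$, this vector has norm at most $C\delta$. Draws that are not regular have $v=\delta v_*$. Hence $E\|g\|\le C\delta$, and under $\mathbb P_0$ every rule satisfies
$$
\mathbb U(\hat a)\le C\delta. \tag{9}
$$

*Step VI: Simulate the observations from LWE data.* We first record a smoothing fact. If $Z\sim N(0,\varsigma^2I_r)$ with $\varsigma^2\ge m$, then, given $B$, the density of $\{B^{-1}Z\}$ is within $e^{-m}$ of one. Indeed, its Fourier coefficient at $\nu\ne0$ is at most $e^{-12m\|\nu\|^2}$.

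For each observation, take $r$ fresh input pairs $(\alpha_i,\beta_i)$ and draw $B$ and $J$. Add an independent uniform $[0,1)$ variable to every entry of the pairs and divide by $Q$, obtaining $(\bar\alpha_i,\bar\beta_i)$. Draw each $z_p$ from $N(0,mI_r)$ conditioned on
$$
B^{-1}z_p\equiv(\bar\alpha_{1p},\dots,\bar\alpha_{rp})\pmod{\mathbb Z^r}.
$$
Then follow Step III, using $\tilde x=B\{\bar\beta\}$ in place of $x$. The secret is not used. By the smoothing fact, $(B,z)$ is within total variation distance $me^{-m}$ of its law in Step III.

If the input is uniform, $\bar\beta$ is uniform and independent of $(B,J,z)$. The simulated observation is then within $me^{-m}$ of $\mathbb P_0$.

If the input consists of LWE pairs, then, outside an event of exponentially small probability, $s\ne0$ and all secret entries and errors are bounded by $m$. In that case
$$
(B^{-1}\xi)_i\equiv\langle\bar\alpha_i,s\rangle\pmod 1,
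$$
and this differs from $\bar\beta_i$ by at most $3m^2/Q$ modulo one.

Step III uses $x$ only through its membership in $\mathcal N$ and $\mathcal B_J$. Both sets lie well inside $B[-\tfrac12,\tfrac12)^r$. So the memberships of $x=B\{B^{-1}\xi\}$ and $\tilde x$ agree unless $x$ is within $Cm^2/Q$ of one of $2^r+1$ spheres of radius at most one. By the smoothing fact, this has probability at most $Cm^2/Q+me^{-m}$.

Take the degree of $Q$ so large that $nm^2/Q=o(\delta)$. In both cases, $n+1$ simulated observations are then within total variation distance $o(\delta)$ of the intended law.

Train the procedure on the first $n$ observations and apply it to the last. Output one with probability
$$
\tfrac12+\langle u_{\hat a},G(Y_{n+1})\rangle/(2r_1).
$$
By (8) and (9), the distinguishing advantage exceeds $\delta\ge m^{-C}$ for infinitely many $m$.

It remains to remove the real-valued sampling. Given $(B,J)$, each $\check z_p$ and its boundedness flag can be drawn in advance for all $Q^r$ values of $(\alpha_{1p},\dots,\alpha_{rp})$. Likewise, regularity and the outcome can be drawn in advance for all values of $\beta$ and of the overall boundedness flag. The output bit can be drawn in advance for each action and outcome.

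The test is therefore a mixture of polynomial-size circuits built from lookup tables, rational arithmetic, and the procedure. Some circuit in the mixture has at least the average advantage. This contradicts Assumption 3. ■

The lower bounds on $\sigma^*$ use the following lemma. Call $(t,v)$ *admissible* if $t\in R_\ell$ and $0\ne v\in\mathcal C_\ell$ for some $\ell$.

**Lemma 9** *Let $\mathcal D$ be a nonempty set of admissible pairs whose second components lie in a subspace $\mathbb V_0$, and let $D\geq1$ be an integer. Suppose that zero is the only $\mathbb V_0$-valued polynomial $p$ of degree less than $D$ with $\langle p(t),v\rangle\ge0$ on $\mathcal D$. Then $\sigma^*\ge D$.*

**Proof of Lemma 9.** Consider the functionals $p\mapsto\langle p(t),v\rangle$, for $(t,v)\in\mathcal D$, on this finite-dimensional space of polynomials. If their convex hull excluded zero, a separating hyperplane would give a nonzero $p$ that is nonnegative on $\mathcal D$. So, after absorbing convex weights, there are finitely many admissible pairs with
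$$
\sum_jP(t_j)v_j=0\qquad\text{for every scalar polynomial }P\text{ of degree less than }D.
$$
For a fixed large $C$ and all small $\gamma$, the points $C\gamma t_j$ lie in the unit ball and have margin $\gamma$. If $p$ attains $V_k(\gamma)$, then
$$
V_k(\gamma)\sum_jH(v_j)\le\sum_j\langle p(C\gamma t_j),v_j\rangle .
$$
On the right, the terms of degree less than $D$ cancel, and the remaining coefficients are bounded. Thus $V_k(\gamma)\le C_k\gamma^D$ for every $k$. ■

**Proof of Theorem 6.** Let $\chi_i$ be the projection of the $i$th unit vector onto $\mathbb V$. It is nonzero, and $\langle u_a,\chi_i\rangle=a_i-\bar a_i$. The pairs $(t,(2a_i-1)\chi_i)$ with $t\in R_a$ are therefore admissible. Both signs occur, so Lemma 9 with $\mathbb V_0=\mathbb R\chi_i$ gives $\sigma^*\ge1$.

If $\mathcal A=\{0,1\}^N$, take $p(t)=r_0t$. For $t\in R_a^\gamma$ and $v\in N_a$, we have $\langle t,v\rangle=\sum_i|t_i||v_i|\ge\gamma\|v\|$. Hence $V_1(\gamma)\ge r_0\gamma/r_1$ and $\sigma^*=1$.

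Conversely, suppose $\sigma^*<\infty$ and fix $i$. By Lemma 9, there is a nonzero scalar polynomial $P$ with $(2a_i-1)P\ge0$ on each $R_a$. Define
$$
H_b(t)=\max_{a:\,a_i=b}\langle u_a,t\rangle\quad(b=0,1),\qquad S=H_1-H_0 .
$$
On $R_a$, the sign of $S$ is $2a_i-1$. The cells are dense, so $PS\ge0$ everywhere. Moreover,
$$
S(t+y\chi_i)=S(t)+y\qquad\text{for all }y\in\mathbb R. \tag{10}
$$

We claim that $S$ is linear. Choose bundles $a^1$ and $a^0$ that are the unique maximizers in $H_1$ and $H_0$ at some point. Let $\mathcal O$ be the open set of all points at which they are the unique maximizers. It is invariant under translation along $\chi_i$.

On $\mathcal O$, the function $S$ equals $\Delta(t)=\langle a^1-a^0,t\rangle$, and $\Delta(\chi_i)=1$. Thus $\mathcal O$ meets the hyperplane $\{\Delta=0\}$ in a nonempty relatively open set.

Write $P=\Delta^j\tilde P$, where $j\ge0$ and $\tilde P$ does not vanish identically on this hyperplane. Near a point of the hyperplane in $\mathcal O$ where $\tilde P\ne0$, the inequality $P\Delta\ge0$ forces $j$ to be odd. Consequently, $P$ takes both signs near every point of the hyperplane where $\tilde P\neq0$.

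Since $PS\ge0$ and $S$ is continuous, $S$ vanishes at these points, and hence on the whole hyperplane. By (10), $S=\Delta$ everywhere, proving the claim.

A support function determines its polytope. So the convex hull of $\{a:a_i=1\}$ is the translate by $a^1-a^0$ of the convex hull of $\{a:a_i=0\}$. Every feasible bundle is a vertex, so the two sets of bundles are translates as well.

If $a^1-a^0$ had a nonzero coordinate other than $i$, that coordinate would be always equal or always opposite to coordinate $i$. Distinctness rules this out. Thus $\mathcal A$ is closed under flipping coordinate $i$. Since $i$ was arbitrary, $\mathcal A=\{0,1\}^N$. ■

**Proof of Theorem 7.** In the simplex representation, $H(v)=\max_av_a$.

Part (i). If $t$ has margin $\gamma$ and $v$ is ordered in the same way, then
$$
\langle t,v\rangle=\frac1K\sum_{a<b}(t_a-t_b)(v_a-v_b)\ge\frac\gamma K H(v).
$$
The map $p(t)=r_0t$ gives $\sigma^*\le1$. The payoff cones cover $\mathbb V$, so Lemma 9 with $D=1$ gives $\sigma^*\ge1$.

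Part (ii). With the convention $1/t_0=1/t_K=0$, define the polynomials
$$
\tilde p_b(t)=\Big(\frac1{t_{b-1}}-\frac1{t_b}\Big)\prod_{j=1}^{K-1}t_j^2,\qquad b=1,\dots,K.
$$
They sum to zero, so a small positive multiple of $\tilde p$ belongs to $\mathcal P_{2K-3}$.

On $R_a^\gamma$, all the numbers $|t_j|$ and all gaps between consecutive coordinates are at least $\gamma$. It follows that $\tilde p_b\le-\gamma^{2K-3}$ for every $b\ne a$. For $v\in N_a$,
$$
\langle\tilde p(t),v\rangle=\sum_{b\ne a}(-\tilde p_b(t))(v_a-v_b)\ge K\gamma^{2K-3}H(v).
$$
Thus $\sigma^*\le2K-3$.

For the converse, let $p$ be a $\mathbb V$-valued polynomial of degree less than $2K-3$ that is nonnegative on all admissible pairs. Taking $v=-u_b$ shows that $p_b\le0$ on $R_a$ whenever $b\ne a$.

Fix a strictly decreasing vector $t^0$ and restrict $p$ to the line $t^0-y\mathbf 1$. This line visits all $K$ cells in turn. At each of its $K-1$ breakpoints, continuity makes every $p_b$ nonpositive. The coordinates sum to zero, so they all vanish there.

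At the $K-2$ breakpoints not adjacent to $R_1$, the polynomial $p_1$ is nonpositive on both sides, so these are at least double zeros. It therefore has at least $2K-3$ zeros counted with multiplicity, and it vanishes on the line. Such lines fill an open set, so $p_1\equiv0$.

On $R_1$, the other coordinates are nonpositive and sum to zero. Hence $p\equiv0$, and Lemma 9 gives $\sigma^*\ge2K-3$. ■

**Proof of Proposition 8.** Let $\hat f$ solve (2) for $\rho=1/2$, where $q^+=q^-=1$ and $\mu=\mu_0:=n^{-1/3}$. Put
$$
\hat f_\rho=\frac{q^++q^-}{2}\,\hat f+\frac{q^+-q^-}{2}.
$$
Under this change of variables, the criterion for $\rho$ is $(q^++q^-)/2$ times the criterion for $\rho=1/2$, and the sign restriction is preserved. Thus $\hat f_\rho$ solves (2).

It is positive exactly when $\hat f>2\rho-1$. Averaging over $\rho$ gives $E_\rho\operatorname{sign}\hat f_\rho=\Pi\hat f$, where $\Pi$ clips to $[-1,1]$.

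Comparison with $f=0$ gives $\|\hat\kappa_w\|\le D:=\sqrt{2/\mu_0}$. Also, $[1-Yf]_+\ge1-Y\,\Pi f$, with equality when $|f|\le1$. Comparison with $f_0$ therefore gives
$$
\frac1n\sum_i\psi_iY_i\,\Pi\hat f(W_i)\ge\frac1n\sum_i\psi_iY_if_0(W_i)-\frac{\mu_0}{2}.
$$

Restricting the intercept to $|\kappa_0|\le D+1$ does not change the class of clipped functions with $\|\kappa_w\|\le D$. Symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2, 26.9, and 26.10) bound the expected supremum over this class of the sample mean of $\psi Y\,\Pi f$ minus its population mean by $2(2D+1)/\sqrt n$.

Since $G=Y\psi/2$ and $E[gf_0]\ge\gamma E|g|=\gamma\,\mathbb U^*$,
$$
E\,\mathbb U(\operatorname{sign}\hat f_\rho)\ge\gamma\,\mathbb U^*-\frac{\mu_0}{4}-\frac{2D+1}{\sqrt n}\ge\gamma\,\mathbb U^*-Cn^{-1/3}.\qquad\blacksquare
$$

## References

Alman, J., Patel, S., and Servedio, R. A. (2026). Learning functions of halfspaces. arXiv:2603.08700.

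Applebaum, B., Cash, D., Peikert, C., and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*.

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*.

Blondel, M. (2019). Structured prediction with projection oracles. In *NeurIPS*.

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *STOC*.

Chang, Y., Park, J. Y., and Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*.

Daniely, A., Linial, N., and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *COLT*.

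Diakonikolas, I., Gouleakis, T., and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. In *NeurIPS*.

Diakonikolas, I., Iakovidis, G., and Ma, M. (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.

Diakonikolas, I. and Kane, D. M. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. In *COLT*.

Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. In *NeurIPS*.

Diakonikolas, I., Kane, D. M., Pittas, T., and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*.

Diakonikolas, I., Ma, M., Ren, L., and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. In *ICML*.

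Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Gupte, A., Vafa, N., and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. In *FOCS*.

Liu, N., Liu, Y., Sasaki, Y., and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3):205–228.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.

Patel, S. and Vempala, S. (2026). Tight bounds for learning polyhedra with a margin. arXiv:2604.14614.

Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? In *STOC*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

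Shalev-Shwartz, S., Shamir, O., and Sridharan, K. (2011). Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6):1623–1646.

Sun, Y. (2024). Support vector decision making. Manuscript, Department of Economics, UC San Diego.

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. In *COLT*.
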